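# Description-Length Analysis of the Type II Sparse Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayesian (Type II) estimation in the sparse linear model amounts to regression with a non-separable, dictionary-dependent penalty. Wipf and Wu carry this penalty, which comes from a Gaussian integral, over to logistic regression. We ask whether it measures anything that can be defined without Gaussian priors. We show that the penalty at $x$ measures the minimax coding regret of the box of coefficient vectors that are entrywise no larger than $x$ in magnitude. For the Gaussian likelihood it exceeds this regret by at most 36%, for every dictionary and noise level, and the worst case is a single column. With many responses the two quantities agree in the limit, uniformly over dictionaries. For the logistic likelihood they agree up to a factor logarithmic in the largest logit, with no dependence on dimension or sample size, and this order is optimal.

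## 1 Introduction

Consider observations
$$y=\Phi x+\epsilon,\qquad \epsilon\sim\mathcal N(0,\lambda I),\tag{1}$$
where $\Phi\in\mathbb R^{n\times m}$ has unit-norm columns $\phi_i$. The columns may be arbitrarily correlated, and $m$ may exceed $n$. Type I methods estimate $x$ using a separable penalty. Type II methods [1] give each $x_i$ a prior $\mathcal N(0,\gamma_i)$ and fit the variances through the marginal likelihood $\mathcal N(y;0,\Sigma_y)$, where $\Sigma_y=\lambda I+\Phi\Gamma\Phi^T$ and $\Gamma=\mathrm{diag}[\gamma]$. We assume a flat hyperprior throughout. The Type II estimate then solves [2, 3]
$$\min_x\ \frac1{2\lambda}\|y-\Phi x\|^2+G(x),\tag{2}$$
where
$$G(x)\triangleq\frac12\min_{\gamma\succeq0}\Big[\sum_i\frac{x_i^2}{\gamma_i}+\log\big|I+\lambda^{-1}\Phi\Gamma\Phi^T\big|\Big]\tag{3}$$
and $0/0=0$. In the notation of [3], $G(x)=\frac12[g_{(II)}(x)-g_{(II)}(0)]$.

Wipf and Wu [3] treat $G$ as a regularizer in its own right and attach it, with $\lambda=4$, to the logistic loss. Their justification is a one-sided bound on a marginal likelihood. This raises a question. *Does $G$ measure a property of $x$ and $\Phi$ that makes no reference to Gaussian priors, and does it still do so after the likelihood is changed?*

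Our answer uses the box
$$\mathcal B(x)\triangleq\{v\in\mathbb R^m:|v_i|\le|x_i|\text{ for all }i\}$$
and its *minimax regret*
$$R(x)\triangleq\min_q\,\sup_y\ \log\frac{\max_{v\in\mathcal B(x)}p(y|v)}{q(y)}=\log\int\max_{v\in\mathcal B(x)}p(y|v)\,dy.\tag{4}$$
Here $q$ ranges over all probability densities, and the equality is due to Shtarkov [4]. This is the complexity that the minimum description length (MDL) principle assigns to the box [5]. No prior appears in it.

The inequality $R\le G$ follows from standard regret bounds for Gaussian priors [6], so the issue is the converse. Classical expansions of the regret fix the model and let $n\to\infty$ [7]. For the Gaussian likelihood, Mourtada [8] expresses the regret of a convex model through intrinsic volumes and characterizes it, up to universal constants, by covering numbers and local Gaussian widths. He also shows that Gaussian codes are optimal up to constants on ellipsoids. Neither description is easy to evaluate for a box seen through a correlated dictionary. For other likelihoods, lower bounds are available for $\ell_1$ balls [9], for specially chosen designs [10], and asymptotically for categorical features [11]. We know of no earlier converse for (3) that holds for every dictionary.

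Section 2 proves such a converse for the Gaussian likelihood, with sharp constants. Section 3 identifies what the dual variables of Type II count. Section 4 combines the two results to treat the classifier of [3]. Proofs are collected in the supplementary material.

## 2 Coding View of the Type II Penalty

***One response***: Put $\tau\triangleq\sqrt{2/\pi}$ and $\kappa\triangleq\sqrt{2/(\pi e)}$. For a convex body $Z$, the minimax regret of $\{\mathcal N(\theta,I):\theta\in Z\}$ is $\log\sum_jV_j(Z/\sqrt{2\pi})$, where $V_j$ is the $j$-th intrinsic volume [8, Theorem 2.1]. The image of a box is a zonotope, whose $V_j$ is the sum of the volumes of the parallelotopes spanned by $j$ of its generating segments [12, Section 5.3]. Under (1) this gives
$$R(x)=\log\sum_{S\subseteq\{1,\dots,m\}}\big|\Phi_S^T\Phi_S\big|^{1/2}\prod_{i\in S}\frac{\tau|x_i|}{\sqrt\lambda},\tag{5}$$
with the empty set contributing $1$. The terms with $|S|=n$ alone add up to a zonotope volume, which is #P-hard to compute exactly [13]. By contrast, (3) is a convex program in $\log\gamma$.

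**Theorem 1.** For the likelihood (1) and all $\Phi$, $x$ and $\lambda>0$,
$$G(\kappa x)\le R(x)\le G(\tau x)\tag{6}$$
and
$$R(x)\le G(x)\le1.36\,R(x).\tag{7}$$
Neither $\kappa$ nor $\tau$ can be improved. The supremum of $G/R$ over all dictionaries equals its supremum for a single column, which exceeds $1.358$.

Thus correlations between columns never make the approximation worse than it can be in one dimension. The marginal $\mathcal N(0,\Sigma_y)$, with $\gamma$ taken from (3), has regret at most $G(x)$ on the box. Independent Gaussian priors therefore come within 36% of the best code of any kind. Since ellipsoids are limits of zonotopes, the same constant applies to the best Gaussian code in the ellipsoidal setting of [8].

Theorem 1 also interprets the estimator. Because $R$ is non-decreasing in $|x|$, choosing the box whose minimax code describes $y$ most briefly means solving (2) with $R$ in place of $G$. As with the flat hyperprior, nothing is charged for naming the box. By (7), a global Type II solution solves this MDL problem to within a factor of $1.36$. Moreover, $R$ is concave in $|x|$ by Prékopa's theorem [14], since the integrand in (4) is jointly log-concave in $(y,|x|)$. The concavity that makes Type II solutions sparse is thus already present in the prior-free problem.

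No Type I penalty has a comparable guarantee, even if it is tailored to $\Phi$. For $m$ identical columns, $R(x)=\log(1+\tau\|x\|_1/\sqrt\lambda)$. Suppose $R(x)\le\sum_ig_i(x_i)\le\alpha R(x)$ for all $x$. Comparing $x=te_i$ with $x=t\mathbf 1$ as $t\to\infty$ forces $\alpha\ge m$.

The proof rests on the observation that the optimal $\gamma$ in (3) puts the columns, together with the noise, in a regularized form of Lewis position [15]. As $\lambda\to0$, the left side of (6) reduces to Ball's lower bound on the volume of a zonotope [16]. Hug and Schneider [17] give related inequalities for intrinsic volumes in isotropic position. Theorem 1 needs no assumption on position, which matters because regret changes when the dictionary is whitened.

***Many responses***: The remaining gap closes when $L$ responses share their variances, as in [18]. Let $R_L(x)$ be the minimax regret of the model $Y=\Phi V+E$, where $E$ has independent $\mathcal N(0,\lambda)$ entries and row $i$ of $V\in\mathbb R^{m\times L}$ has norm at most $\sqrt L\,|x_i|$. Let $\omega_L$ be the volume of the unit ball in $\mathbb R^L$, and put $\kappa_L\triangleq\omega_L^{1/L}\sqrt{L/(2\pi e)}$.

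**Theorem 2.** For all $\Phi$, $x$, $\lambda>0$ and $L\ge1$,
$$\kappa_LG(x)\le G(\kappa_Lx)\le\frac{R_L(x)}L\le G(x).$$
The constant in the middle inequality is optimal for every $L$.

Stirling's formula gives $\kappa_L<1$ and $\kappa_L=1-O(L^{-1}\log L)$. Hence $G(x)$ is *exactly* the limiting regret per response, and the relative error vanishes uniformly in $\Phi$, $x$ and $\lambda$.

## 3 The Effective Number of Parameters

With $\gamma$ the minimizer in (3), define
$$z_i\triangleq\frac{x_i^2}{\gamma_i}=\gamma_i\phi_i^T\Sigma_y^{-1}\phi_i,\qquad D(x)\triangleq\sum_iz_i.\tag{8}$$
The equality of the two expressions for $z_i$ is the stationarity condition. These are the dual variables in the min-max formulation of [3, Theorem 1], and $D$ is MacKay's number of well-determined parameters [19]. It is at most $\min(n,\|x\|_0,\|x\|_1/\sqrt\lambda)$.

This count also has a prior-free meaning. Let $Z\triangleq\Phi\mathcal B(x)/\sqrt\lambda$ and
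$$\Psi(\xi)\triangleq\max_{\theta\in Z}\ \xi^T\theta-\tfrac12\|\theta\|^2.$$
This is the log-likelihood gained by fitting the box to pure noise $y=\sqrt\lambda\,\xi$, and its mean is an offset complexity in the sense of [20]. If $Z$ were a $k$-dimensional subspace and $\xi$ were white, the mean would be $k/2$.

**Theorem 3.** For all $\Phi$, $x$ and $\lambda>0$:

(a) If $\mathrm E\,\xi\xi^T\preceq\eta^2I$ with $\eta\ge0$, then $\mathrm E\Psi(\xi)\le(\eta+\eta^2/2)D(x)$.

(b) If $\zeta\sim\mathcal N(0,I)$, then $\mathrm E\Psi(\zeta)\ge D(x)/22$.

(c) If $\rho$ is uniform on $\{\pm1\}^n$, then $\mathrm E\Psi(\rho)\ge D(x)/1250$.

Up to absolute constants, then, a box fits as much noise as a linear model with $D(x)$ free parameters. Part (c) is what allows us to pass to binary labels.

## 4 The Logistic Likelihood

Now let $y\in\{\pm1\}^n$ have independent entries with logits $\Phi v$. Define $R_{\rm logit}(x)$ by (4), with a sum over $y$ replacing the integral. In this section $G$ and $D$ are evaluated at $\lambda=4$. Optimizing the marginal likelihood bound of [3, Theorem 3] amounts to minimizing $-\log p(y|x)+G(x)$.

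No formula like (5) is available here. The penalty also cannot always be accurate, since $R_{\rm logit}\le n\log2$ while $G$ is unbounded. The discrepancy turns out to be controlled by one number, the largest logit on the box:
$$M\triangleq\max_j\sum_i|\Phi_{ji}x_i|.$$

**Theorem 4.** There are absolute constants $c,C>0$ such that, for all $\Phi$ and $x$,
$$G(x)-\big[4+\log(2+M)\big]D(x)\le R_{\rm logit}(x)\le G(x)\tag{9}$$
and
$$R_{\rm logit}(x)\ge G\Big(\frac{cx}{2+M}\Big)+cD(x).\tag{10}$$
Consequently $G(x)\le C\log(2+M)\,R_{\rm logit}(x)$. The order $\log M$ in this ratio cannot be reduced.

With bounded logits, (9) says that the Type II classifier overcharges by a bounded number of nats per *effective* parameter. This is informative when a few directions are measured accurately. When the complexity comes from many weakly measured directions, $G$ and $D$ are comparable and the left side of (9) may be negative. Inequality (10) covers both regimes: as in (6), the exact regret lies between two values of the Type II penalty. Neither bound requires a condition on $n$, $m$ or the coherence of $\Phi$.

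## 5 Conclusion

The Type II penalty is a tractable measure of the description length of a coefficient box, and its dual variables count the parameters that the box effectively has. This interpretation survives the passage to logistic regression, apart from an unavoidable logarithm when the logits saturate. The constants in Theorems 3 and 4 have not been optimized, and we leave their best values open.

## Supplementary Material

### A. Preliminaries

All claims are trivial for $x=0$. Otherwise discard the zero coordinates of $x$, and let $A$ have columns $a_i=|x_i|\phi_i/\sqrt\lambda$. Then $Z=A[-1,1]^m$. Writing $d$ for Euclidean distance and substituting $z_i=x_i^2/\gamma_i$,
$$e^{R(x)}=(2\pi)^{-n/2}\int e^{-d(y,Z)^2/2}dy,\qquad 2G(x)=\min_{z\succ0}\ \sum_iz_i+\log\Big|I+\sum_i\frac{a_ia_i^T}{z_i}\Big|.\tag{11}$$
Put $\mathrm{vol}(A_S)=|A_S^TA_S|^{1/2}$ and $z^S=\prod_{i\in S}z_i$. Expansion in principal minors gives
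$$\Big|I+\sum_i\frac{a_ia_i^T}{z_i}\Big|=\sum_S\frac{\mathrm{vol}(A_S)^2}{z^S}.\tag{12}$$
The objective in (11) is therefore strictly convex in $\log z$. It diverges if any $z_i$ tends to $0$ or $\infty$, so it has a unique minimizer. From now on $z$ denotes this minimizer, $\Sigma=I+\sum_ia_ia_i^T/z_i$, $G=G(x)$ and $D=D(x)$. Thus $2G=D+\log|\Sigma|$.

**Lemma 1.**

(a) The vectors $u_i=\Sigma^{-1/2}a_i/z_i$ have unit norm, and $\Sigma^{-1}+\sum_iz_iu_iu_i^T=I$. In particular $D=\mathrm{tr}(I-\Sigma^{-1})$.

(b) For $t>0$, $D(tx)$ is non-decreasing in $t$ and $G(tx)\ge G+D\log t$. For $0<t\le1$, $G(tx)\ge tG$.

(c) For all $y$, $\ |\Sigma|^{-1/2}e^{-y^T\Sigma^{-1}y/2}\ge e^{-G}e^{-d(y,Z)^2/2}$.

*Proof.* (a) Stationarity in $z_i$ reads $z_i^2=a_i^T\Sigma^{-1}a_i$. Also $\sum_iz_iu_iu_i^T=\Sigma^{-1/2}(\Sigma-I)\Sigma^{-1/2}$.

(b) The objective (3) for $e^sx$ is jointly convex in $(s,\log\gamma)$, so $s\mapsto G(e^sx)$ is convex. Freezing $\gamma$ at its optimum for a given $s$ yields a smooth upper bound that touches this function at $s$ with slope $D(e^sx)$. That slope is therefore its derivative, which proves the first two claims. For the third, replace $z$ by $tz$ in (11) for $tx$. This writes $G(tx)$ as a minimum of concave functions of $t$ that vanish at $0$.

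(c) Use the identity
$$y^T\Sigma^{-1}y=\min_b\ \|y-Ab\|^2+\sum_iz_ib_i^2\tag{13}$$
and restrict $b$ to $[-1,1]^m$. ∎

### B. Proof of Theorem 1

Parametrize $t\ge0$ by $t=1/w-w$ with $w\in(0,1]$, and put $G_1(t)=\frac12(1-w^2)-\log w$. Then $G_1'(t)=w$. Moreover $G_1(t)\sim t$ as $t\to0$, and $G_1(t)=\log t+\frac12+o(1)$ as $t\to\infty$.

**Lemma 2.** $G_1(t)\le\log(1+\sqrt e\,t)$ and $G_1(t)\le1.36\log(1+\tau t)$.

*Proof.* Let $F(t)=\alpha\log(1+\sigma t)-G_1(t)$. Then $F(0)=0$ and
$$(1+\sigma t)F'(t)=\sigma w^2-w+\sigma(\alpha-1),$$
where $w$ decreases from $1$ to $0$ as $t$ grows.

For $(\alpha,\sigma)=(1,\sqrt e)$, $F$ first increases and then decreases to the limit $0$. Hence $F\ge0$.

For $(\alpha,\sigma)=(1.36,\tau)$, the quadratic has roots $0.8074\ldots$ and $w_0=0.4458\ldots$. So $F$ increases, decreases and increases again, with its only interior minimum at $w_0$. There $G_1=1.2084\ldots$ and $\log(1+\tau t)=0.8895\ldots$. Their ratio lies between $1.358$ and $1.359$, so $F\ge0$. ∎

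Let $W(A)=\sum_S\mathrm{vol}(A_S)$, so that (5) reads $R(x)=\log W(\tau A)$.

*Upper bound.* By Cauchy–Schwarz and (12),
$$W(A)^2\le\Big(\sum_S\frac{\mathrm{vol}(A_S)^2}{z^S}\Big)\Big(\sum_Sz^S\Big)=|\Sigma|\prod_i(1+z_i)\le e^{2G}.$$
Applying this to $\tau x$ gives $R(x)\le G(\tau x)\le G(x)$.

*Lower bound.* Let $U$ have columns $u_i$, and let $w_1,\dots,w_n\in(0,1]$ be the eigenvalues of $\Sigma^{-1/2}$. The matrix
$$AU^T=(\Sigma-I)\Sigma^{-1/2}$$
has eigenvalues $t_j=1/w_j-w_j$. By Lemma 1(a), $G=\sum_jG_1(t_j)$.

Cauchy–Binet and Cauchy–Schwarz give $\det(U_S^TA_S)\le\mathrm{vol}(U_S)\,\mathrm{vol}(A_S)$. Hadamard's inequality gives $\mathrm{vol}(U_S)\le1$. Hence, for every $\sigma>0$,
$$\prod_j(1+\sigma t_j)=\det(I+\sigma U^TA)=\sum_S\sigma^{|S|}\det(U_S^TA_S)\le W(\sigma A).\tag{14}$$
With $\sigma=\sqrt e$, Lemma 2 yields $G(x)\le\log W(\sqrt eA)=R(x/\kappa)$, which is the left side of (6). With $\sigma=\tau$, (14) yields
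$$\frac{G(x)}{R(x)}\le\sup_{t>0}\frac{G_1(t)}{\log(1+\tau t)}\le1.36.$$

*Sharpness.* For a single column with $\|a_1\|=t$, we have $G=G_1(t)$ and $R=\log(1+\tau t)$. This identifies the supremum of $G/R$. The limits $t\to0$ and $t\to\infty$ show that $\tau$ and $\kappa$, respectively, are optimal. ∎

### C. Proof of Theorem 2

The first inequality is Lemma 1(b). For the last, sum (13) over the $L$ columns. Whenever the rows of $V$ have norm at most $\sqrt L$, this gives $\mathrm{tr}(Y^T\Sigma^{-1}Y)\le\|Y-AV\|_F^2+LD$. Integrating over $Y$ gives $R_L\le LG$.

For the middle inequality we use the geometric form of Barthe's inequality [21]. *Let $P_k$ be orthogonal projections onto subspaces $E_k$ of a Euclidean space, and let $c_k>0$ satisfy $\sum_kc_kP_k=I$. If nonnegative integrable functions satisfy $F(\sum_kc_kh_k)\ge\prod_kf_k(h_k)^{c_k}$ for all $h_k\in E_k$, then $\int F\ge\prod_k(\int_{E_k}f_k)^{c_k}$.*

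It suffices to show that $R_L(x/\kappa_L)\ge LG$. Let $\mathcal K\subset\mathbb R^L$ be the ball of radius $\sqrt L/\kappa_L$, which has volume $(2\pi e)^{L/2}$. Let $\mathcal Z$ be the set of matrices $AV$ with all rows of $V$ in $\mathcal K$.

Write $\Sigma^{-1}=\sum_jw_j^2o_jo_j^T$ with orthonormal $o_j$, so that $\sum_jw_j^2=n-D$. By Lemma 1(a), the subspaces $u_i\otimes\mathbb R^L$ with weights $z_i$, together with the subspaces $o_j\otimes\mathbb R^L$ with weights $w_j^2$, decompose the identity of $\mathbb R^{n\times L}$. On the former take the indicator of $\mathcal K$, and on the latter take $e^{-\|r\|^2/2}$. Since
$$\Sigma^{1/2}\Big(\sum_iz_iu_iv_i^T+\sum_jw_j^2o_jr_j^T\Big)=AV+\sum_jw_jo_jr_j^T,$$
the hypothesis holds for $F(X)=\exp[-d(\Sigma^{1/2}X,\mathcal Z)^2/2]$. Therefore
$$e^{R_L(x/\kappa_L)}=\frac{|\Sigma|^{L/2}}{(2\pi)^{nL/2}}\int F\ \ge\ \frac{|\Sigma|^{L/2}}{(2\pi)^{nL/2}}(2\pi e)^{LD/2}(2\pi)^{L(n-D)/2}=e^{LG}.$$

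For sharpness take $n=m=1$ and $a_1=t\to\infty$. Then $e^{R_L}$ is asymptotic to $(2\pi)^{-L/2}$ times the volume of a ball of radius $t\sqrt L$. Thus $R_L/L=\log(\kappa_Lt)+\frac12+o(1)=G_1(\kappa_Lt)+o(1)$. ∎

### D. Proof of Theorem 3

**(a)** Put $H=I-\Sigma^{-1}$ and split $\xi=\Sigma^{-1}\xi+H\xi$. Maximizing the two parts separately,
$$\Psi(\xi)\le\sum_i|a_i^T\Sigma^{-1}\xi|+\tfrac12\|H\xi\|^2.$$
Now take expectations, using $\|\Sigma^{-1}a_i\|\le\|\Sigma^{-1/2}a_i\|=z_i$ and $\mathrm{tr}H^2\le\mathrm{tr}H=D$.

**(b)** We use the dual form of Talagrand's Gaussian transport inequality [22]. *If $f$ is Lipschitz and $Qf(y)=\inf_{y'}f(y')+\frac12\|y-y'\|^2$, then $\mathrm Ee^{Qf(\zeta)}\le e^{\mathrm Ef(\zeta)}$.*

Let $s=e/\kappa^2=\pi e^2/2$, $\beta=s-1$ and $f=\beta\Psi$. For each $\theta\in Z$,
$$Qf(y)\ge\beta y^T\theta-\frac{\beta s}2\|\theta\|^2=\frac{\|y\|^2}2-\frac{\|y\|^2}{2s}-\frac\beta{2s}\|y-s\theta\|^2.$$
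Hence $e^{\beta\mathrm E\Psi(\zeta)}\ge J(0)$, where
$$J(h)=(2\pi)^{-n/2}\int\exp\Big[-\frac12\Big\|\frac y{\sqrt s}-h\Big\|^2-\frac\beta{2s}d(y,sZ)^2\Big]dy.$$
The function $J$ is even, and it is log-concave because marginals of log-concave functions are log-concave [14]. So $J(0)\ge J(h)$ for all $h$.

Let $\Sigma'$ be the matrix $\Sigma$ associated with $\sqrt s\,x$, and draw $h\sim\mathcal N(0,\Sigma'-I)$. By Lemma 1(c),
$$\mathrm E_h\,e^{-\|y/\sqrt s-h\|^2/2}=|\Sigma'|^{-1/2}e^{-y^T\Sigma'^{-1}y/(2s)}\ge e^{-G(\sqrt sx)}e^{-d(y,sZ)^2/(2s)}.$$
Since $1+\beta=s$, it follows that $J(0)\ge\mathrm EJ(h)\ge e^{R(sx)-G(\sqrt sx)}$. Theorem 1 and Lemma 1(b) give
$$R(sx)\ge G(\kappa sx)=G(\sqrt e\sqrt s\,x)\ge G(\sqrt sx)+D/2.$$
Thus $\mathrm E\Psi(\zeta)\ge D/(2\beta)$, and $2\beta=\pi e^2-2<22$.

**(c)** We adapt the truncation argument used to compare Gaussian and Rademacher averages [23]. The function $\Psi$ is convex, and $\Psi(t\xi)\le t^2\Psi(\xi)$ for $t\ge1$ because $Z/t\subseteq Z$. We also use the following consequence of convexity, applied one coordinate at a time.

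(∗) Suppose $\xi$ and $\xi'$ each have independent mean-zero coordinates, with $\xi_j\in[l_j,r_j]$ and $\xi_j'\in\{l_j,r_j\}$. Then $\mathrm E\Psi(\xi)\le\mathrm E\Psi(\xi')$.

Write $\zeta=\zeta'+\zeta''$ with $\zeta_j'=\zeta_j\mathbf 1\{|\zeta_j|\le5\}$. By (∗),
$$\mathrm E\Psi(2\zeta')\le\mathrm E\Psi(10\rho)\le100\,\mathrm E\Psi(\rho).$$
The coordinates of $\zeta''$ are independent and centered, with variance at most $2(5+\frac15)e^{-25/2}/\sqrt{2\pi}<0.004^2$. So (a) gives $\mathrm E\Psi(2\zeta'')\le0.0081D$. By (b) and convexity,
$$D/22\le\tfrac12\mathrm E\Psi(2\zeta')+\tfrac12\mathrm E\Psi(2\zeta'')\le50\,\mathrm E\Psi(\rho)+0.0041D,$$
which implies (c). ∎

### E. Proof of Theorem 4

Here $R$ still denotes the Gaussian regret, now with $\lambda=4$. We first show that a large Gaussian regret yields a well-spread prior on $Z$.

**Lemma 3.** There is a probability measure $\nu$ on $Z$ such that $\delta\triangleq\iint e^{-\|\theta-\theta'\|^2/2}d\nu\,d\nu$ satisfies
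$$-\log\delta\ge R(\eta x)-3\eta D(x)\qquad\text{for all }0<\eta\le\tfrac12.$$

*Proof.* Choose $\nu$ to minimize $\delta$, which is possible by weak compactness. Perturbing $\nu$ toward a point mass shows that
$$\int e^{-\|\theta-\theta'\|^2/2}d\nu(\theta')\ge\delta\qquad\text{for all }\theta\in Z.\tag{15}$$

Given $y$, let $\eta\theta$ be its projection onto $\eta Z$, and let $r=y-\eta\theta$. For $\theta'\in Z$ put $b=(\theta-\theta')/2$, which lies in $Z$. Then
$$\begin{aligned}\tfrac12\|y-\eta\theta'\|^2&=\tfrac12\|r\|^2+\tfrac12\|\theta-\theta'\|^2+2\eta r^Tb-2(1-\eta^2)\|b\|^2\\&\le\tfrac12\|r\|^2+\tfrac12\|\theta-\theta'\|^2+2\Psi(\eta r).\end{aligned}$$
Negate and exponentiate, integrate over $\theta'\sim\nu$ using (15), and then integrate over $y$. This gives
$$1\ge\delta\,e^{R(\eta x)}\,\mathrm Ee^{-2\Psi(\eta r)},$$
where $y$ has density proportional to $e^{-d(y,\eta Z)^2/2}$.

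The gradient of $\frac12d(y,\eta Z)^2$ is $r$, which is a 1-Lipschitz function of $y$. For a unit vector $u$, integration by parts gives $\mathrm E(u^Tr)^2=\mathrm E\,\partial_u(u^Tr)\le1$. Hence $\mathrm E\,rr^T\preceq I$. Jensen's inequality and Theorem 3(a) now yield $-\log\delta\ge R(\eta x)-(2\eta+\eta^2)D$. ∎

With $\theta=\Phi v/2\in Z$, the logistic likelihood is $p_\theta(y)=\prod_je^{y_j\theta_j}/(2\cosh\theta_j)$. Since $(\log\cosh)''\le1$, we have the quadratic bound used in [3]:
$$\log p_{\theta+\Delta}(y)\ge\log p_\theta(y)+(y-\tanh\theta)^T\Delta-\tfrac12\|\Delta\|^2.\tag{16}$$

*Upper bound.* This is the mixture bound of [6], included for completeness. Let $q(y)=\mathrm E\,p_{Ah}(y)$ with independent $h_i\sim\mathcal N(0,1/z_i)$. For $b\in[-1,1]^m$, shift $h$ by $b$ and apply (16). For some linear function $\ell$,
$$q(y)\ge p_{Ab}(y)\,e^{-D/2}\,\mathrm Ee^{\ell(h)-\|Ah\|^2/2}.$$
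By the symmetry of $h$, the expectation is at least $\mathrm Ee^{-\|Ah\|^2/2}=|\Sigma|^{-1/2}$. Thus $q\ge e^{-G}p_{Ab}$, and $R_{\rm logit}\le G$.

*Lower bound.* Put $t=1/(2+M)$. Apply Lemma 3 to $tx/3$ and dilate the resulting measure by $3$. This gives a prior $\mu$ on $tZ$, a set on which $|\theta_j|\le\frac12$. Draw $\theta\sim\mu$ and $y\sim p_\theta$, and let $\bar p=\int p_\theta\,d\mu$. Jensen's inequality applied to the sum in (4) gives
$$R_{\rm logit}(x)\ge\mathrm E\log\frac{p_\theta(y)}{\bar p(y)}+\mathrm E\log\frac{\max_{\theta'\in Z}p_{\theta'}(y)}{p_\theta(y)}\triangleq T_1+T_2.$$

We bound the mutual information $T_1$ through Hellinger affinities, in the manner of [24]. By Jensen and Cauchy–Schwarz,
$$-T_1\le2\log\sum_y\sqrt{\bar p(y)}\int\sqrt{p_\theta(y)}\,d\mu\le\log\iint\sum_y\sqrt{p_\theta(y)p_{\theta'}(y)}\,d\mu\,d\mu.$$
On $[-\frac12,\frac12]$ we have $(\log\cosh)''\ge4/9$, so
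$$\sum_y\sqrt{p_\theta(y)p_{\theta'}(y)}=\prod_j\frac{\cosh\frac{\theta_j+\theta_j'}2}{\sqrt{\cosh\theta_j\cosh\theta_j'}}\le e^{-\|\theta-\theta'\|^2/18}.$$
Lemma 3, Theorem 1 and $D(tx/3)\le D$ therefore give
$$T_1\ge G(\kappa\eta tx/3)-3\eta D.$$

For $T_2$, note that $\theta+Z/2\subseteq Z$ because $t\le\frac12$. Maximizing (16) over $\Delta\in Z/2$ gives
$$T_2\ge\tfrac14\,\mathrm E\Psi\big(2(y-\tanh\theta)\big).$$
Given $\theta$, the coordinates $2(y_j-\tanh\theta_j)$ are independent and centered. Each takes one value at least $1$ and one value at most $-1$. By (∗) and Theorem 3(c), $T_2\ge\frac14\mathrm E\Psi(\rho)\ge D/5000$.

Adding the two bounds, for every $0<\eta\le\frac12$,
$$R_{\rm logit}(x)\ge G\Big(\frac{\kappa\eta\,x}{3(2+M)}\Big)+\Big(\frac1{5000}-3\eta\Big)D.$$
Taking $\eta=1/3$ and using Lemma 1(b) proves (9), since $1+\log(9/\kappa)<4$. Taking $\eta=1/30000$ proves (10) with $c=5\cdot10^{-6}$. By (10), $D\le R_{\rm logit}/c$, and substituting this into (9) bounds the ratio $G/R_{\rm logit}$.

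Finally, take $n=m=1$, $\Phi=1$ and $x=M$. Then $R_{\rm logit}\le\log2$, while $G=G_1(M/2)=\log M+O(1)$ as $M\to\infty$. So the logarithmic order is necessary. ∎
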